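\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{assumption}[lemma]{Assumption}
\newcommand{\A}{\mathbb{A}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pf}{\mathbb{P}^{fs}}
\newcommand{\I}{\mathbf{1}}

\title{Forbidden Subgames for Zero-Sum Two-Player Games with Arbitrary Decision Sets and Unbounded Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper describes how the minimax theorem can fail when payoffs are unbounded in both directions. The decision sets carry no structure, and the only standing assumption is that each pure decision exposes its owner to a bounded loss. We prove that every such game without a value contains a larger number subgame, a hide-and-seek subgame, or a two-envelope subgame. None of the three can be omitted. For bounded payoffs only the first can occur, and the result reduces to the known double limit criterion. We also give necessary and sufficient conditions for the minimax equality to persist under decision costs, under raised stakes, and under convex constraints on strategies. For continuous inf/sup-compact games, excluding a single pattern yields a solution with compact supports. The results are applied to polynomial games and to the number guessing game.
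\end{abstract}

\section{Introduction}

This paper asks which properties of a payoff function are responsible for the existence of a value of a two-person zero-sum game. The decision sets are arbitrary, and the payoffs may be unbounded from above and from below.

For bounded payoffs the answer is known. Wald's game~\cite{Wald}, in which the larger of two natural numbers wins, has no value, and it is the only obstruction: all subgames of a bounded game have values if and only if none of them looks like Wald's game. In the language of iterated limits, this fact grew out of the work of Grothendieck~\cite{Gro} and Pt\'ak~\cite{Ptak}; see Young~\cite{Young}, Simons~\cite{Simons}, and Kindler~\cite{Kindler}. For win-lose games it is stated in terms of forbidden subgames by Hanneke et al.~\cite{HLM}, who assume a finite VC dimension, and by Holzman~\cite[Theorem 3.1]{Holzman}, who does not.

For unbounded payoffs, the general results known to us are sufficient conditions based on compactness or convexity. Mertens et al.~\cite[Theorem I.2.4]{MSZ} treat semi-continuous payoffs on compact sets, bounded on one side. Feinberg et al.~\cite{OSCG,FKZ} replace compactness of the sets with inf/sup-compactness of the payoff. They admit unboundedness on both sides, provided that strategies which can lead to undefined expectations perform poorly. For games of infinite duration, the recent determinacy theorem of Ashkenazi-Golan et al.~\cite{AFPSS} also needs a bound on one side.

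Our main result, Theorem~\ref{th:main}, is a forbidden subgame theorem for unbounded payoffs. It uses no topology, measurability, or convexity. Two more obstructions appear besides Wald's game. The first is a hide-and-seek game with unbounded prizes. Because of it, the bounded criterion is false even for nonnegative integer payoffs (Example~\ref{ex:tree}). The second is a version of the two-envelope paradox~\cite{Nalebuff}. Because of it, both players may be able to guarantee themselves a positive expected gain, which answers a question raised in \cite[Section 2]{FKZ} (Example~\ref{ex:env}). Theorems~\ref{th:costs}--\ref{th:convex} provide necessary and sufficient conditions, and Theorem~\ref{th:sol} deals with solutions.

The proof of the main result starts from optimal play in finite pieces of a game without a value and cuts these strategies into layers. If there is no hide-and-seek subgame, the payoff is bounded on each pair of layers. If there is also no larger number subgame, the limit of each layer can be imitated by a finitely supported measure. The errors of these imitations turn out to be summable, and the sums of the layers form a two-envelope subgame.

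Section~\ref{sec:def} contains the definitions, Section~\ref{sec:main} the main results, and Section~\ref{sec:ex} the applications. The longer proofs are collected in Section~\ref{sec:proofs}.

\section{Definitions and Preliminary Results}\label{sec:def}

We write $t_+=\max\{t,0\}$, $t_-=\max\{-t,0\}$, and $\mu(f)=\int f\,d\mu$. The set of finitely supported probability measures on a set $S$ is denoted by $\Pf(S)$.

\begin{definition}
A \emph{game} is a triplet $\{\A,\B,c\}$, where $\A$ and $\B$ are nonempty sets of decisions of Players I and II, and the payment $c:\A\times\B\to\R$ from Player I to Player II satisfies
\begin{equation}\label{eq:game}
\inf_{a\in\A}c(a,b)>-\infty\quad\text{for each }b\in\B,\qquad
\sup_{b\in\B}c(a,b)<+\infty\quad\text{for each }a\in\A.
\end{equation}
\end{definition}

This is \cite[Definition 2.1]{FKZ} with its topological and measurability requirements deleted. We call the functions $c(a,\cdot)$ \emph{rows} and the functions $c(\cdot,b)$ \emph{columns}. A \emph{subgame} is obtained by restricting $c$ to $\A'\times\B'$ for nonempty $\A'\subset\A$ and $\B'\subset\B$. In a \emph{subgame with costs} the payoff on $\A'\times\B'$ is $c(a,b)+f(a)-g(b)$, where $f$ and $g$ are nonnegative real functions. The \emph{transposed game} has the decision sets $\B,\A$ and the payoff $(b,a)\mapsto-c(a,b)$. Arguments by symmetry refer to this game.

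For finite measures $\mu$ on $\A$ and $\nu$ on $\B$, let $c(\mu,b)=\int c(a,b)\mu(da)$ and $c(a,\nu)=\int c(a,b)\nu(db)$. By \eqref{eq:game}, these integrals are well-defined, $c(\mu,b)>-\infty$, and $c(a,\nu)<+\infty$. The double integral is denoted by $c(\mu,\nu)$. Put $c^\sharp(\mu)=\sup_b c(\mu,b)$, $c^\flat(\nu)=\inf_a c(a,\nu)$, and
\begin{equation}\label{eq:values}
v^\flat=\sup_{\nu\in\Pf(\B)}c^\flat(\nu),\qquad v^\sharp=\inf_{\mu\in\Pf(\A)}c^\sharp(\mu).
\end{equation}
Then $-\infty<v^\flat\le v^\sharp<+\infty$.

\begin{definition}
A game is \emph{determined} if $v^\flat=v^\sharp$.
\end{definition}

Suppose that $\A$ and $\B$ are Borel subsets of Polish spaces, for instance countable discrete sets, and that $c$ is Borel. Following \cite{FKZ}, a Borel strategy is called \emph{sensible} if the expected payoff is well-defined whatever strategy the opponent uses. The game \emph{has a value} if the two quantities in \eqref{eq:values} coincide when computed over sensible strategies. A \emph{solution} is a pair of sensible strategies with $c^\sharp(\mu)=c^\flat(\nu)$. Finitely supported strategies are sensible. Hence a determined game has a value, and both players have finitely supported $\varepsilon$-optimal strategies.

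The next assumption and theorem are needed only for Theorem~\ref{th:sol} and for the comparison with \cite{FKZ}.

\begin{assumption}[{\cite[Assumption 2.6]{FKZ}}]\label{as:fkz}
The sets $\A$ and $\B$ are Borel subsets of Polish spaces, $c$ is Borel, all columns are lower semi-continuous, and all rows are upper semi-continuous. For some $a_0\in\A$ and $b_0\in\B$, the sets $\{a:c(a,b_0)\le t\}$ and $\{b:c(a_0,b)\ge t\}$ are compact for all $t\in\R$.
\end{assumption}

\begin{theorem}[{\cite[Theorem 18 and Corollary 4]{OSCG}, \cite[Theorem 2.7(a)]{FKZ}}]\label{th:lop}
Under Assumption~\ref{as:fkz}, there are Borel probability measures $\mu$ on $\A$ and $\nu$ on $\B$ with $c^\sharp(\mu)=v^\flat$ and $c^\flat(\nu)=v^\sharp$.
\end{theorem}

The following lemma is the classical minimax theorem for games in which one player has finitely many decisions.

\begin{lemma}\label{lem:sep}
If $\alpha>v^\flat$, then for every finite $F\subset\B$ there is $\mu\in\Pf(\A)$ with $c(\mu,b)<\alpha$ for all $b\in F$. If $\beta<v^\sharp$, then for every finite $F\subset\A$ there is $\nu\in\Pf(\B)$ with $c(a,\nu)>\beta$ for all $a\in F$.
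\end{lemma}

\begin{proof}
If the first statement fails, the convex set $\{(c(\mu,b))_{b\in F}:\mu\in\Pf(\A)\}$ misses $(-\infty,\alpha)^F$. A separating functional has nonnegative coefficients. After normalization it is a strategy $\nu\in\Pf(\B)$ with $c^\flat(\nu)\ge\alpha$, which is impossible. The second statement is symmetric.
\end{proof}

\begin{remark}
All subgames of a game are determined if and only if the values of finite subgames converge along every increasing sequence of finite subgames. Indeed, if the union of such a sequence is determined, then its finitely supported $\varepsilon$-optimal strategies are eventually available. If a subgame is not determined, Lemma~\ref{lem:sep} lets the players enlarge their finite sets in turn so that the values oscillate. Thus the property studied below does not depend on any convention about undefined expectations.
\end{remark}

\begin{definition}[Three forbidden subgames]\label{def:patterns}\
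\begin{itemize}
\item[(W)] A game has a \emph{larger number subgame} if there are sequences $(a_n)$ in $\A$ and $(b_n)$ in $\B$ and real numbers $\alpha<\beta$ such that
\begin{equation}\label{eq:W}
c(a_n,b_m)\ge\beta\quad\text{for }n\le m,\qquad c(a_n,b_m)\le\alpha\quad\text{for }n>m.
\end{equation}
\item[(H)] A game has a \emph{hide-and-seek subgame} if it, or the transposed game, has sequences $(a_n)$ and $(b_n)$ such that
\begin{equation}\label{eq:H}
\sup_n c(a_n,b_m)<+\infty\quad\text{for each }m,\qquad
\lim_{m\to\infty}\frac{c(a_m,b_m)}{1+|c(a_n,b_m)|}=+\infty\quad\text{for each }n.
\end{equation}
\item[(E)] A game has a \emph{two-envelope subgame} if there are countable sets $\A'\subset\A$, $\B'\subset\B$ and probability measures $\mu,\nu$ on them such that $c(\mu,b)$ and $c(a,\nu)$ are finite for all $a\in\A'$, $b\in\B'$, and
\begin{equation}\label{eq:E}
\int c(\mu,b)\,\nu(db)<\int c(a,\nu)\,\mu(da),
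\end{equation}
where both integrals are well-defined in $[-\infty,+\infty]$.
\end{itemize}
\end{definition}

In (H), Player I hides at a place $n$. Each single search is of bounded danger to him, but the prize for searching at the right place outgrows every row. In (E), each player first computes the expected payment given his own decision and then averages, and the two answers disagree. The direction of the inequality matters in both (W) and (E). All three properties are invariant under transposition.

We use some evident features of \eqref{eq:W} without comment. The $a_n$ are distinct, and so are the $b_n$. Each row and each column of the subgame is bounded. Property \eqref{eq:W} passes to $(a_{n_i}),(b_{n_i})$ for $n_1<n_2<\cdots$. It prevents $c(a_n,b_m)$ from having a limit as $n,m\to\infty$. If we add to $c(a_n,b_m)$ an array with a finite limit as $n,m\to\infty$, then a tail of the sequences satisfies \eqref{eq:W} with new $\alpha<\beta$.

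Properties (H) and (E) have weaker versions that record only which payoffs are large.

\begin{definition}
A \emph{weak hide-and-seek subgame} is defined as in (H), with the second condition in \eqref{eq:H} replaced by $c(a_m,b_m)\to+\infty$. An \emph{escalation} is a sequence of decisions $a_1,b_1,a_2,b_2,\ldots$ such that
\[
c(a_n,b_n)\to+\infty\quad\text{and}\quad c(a_{n+1},b_n)\to-\infty.
\]
\end{definition}

In an escalation each decision beats the preceding one by a margin that tends to infinity. Lemma~\ref{lem:chain} below shows that every two-envelope subgame contains an escalation.

\section{Main Results and Discussion}\label{sec:main}

The theorems of this section are proved in Section~\ref{sec:proofs}.

\begin{theorem}[Three obstructions]\label{th:main}
If a game has no larger number subgame, no hide-and-seek subgame, and no two-envelope subgame, then it is determined, and so are all its subgames with costs.
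\end{theorem}

A bounded game has neither (H) nor (E). So Theorem~\ref{th:main} contains the bounded criterion, and Wald's game shows that (W) must be on the list. The next two examples show the same for (H) and (E).

\begin{example}\label{ex:tree}
Let $\A$ be the set of finite binary words and $\B$ the set of infinite binary sequences with finitely many ones. Denote by $|a|$ the length of $a$ and by $\ell(a,b)$ the length of the longest common prefix of $a$ and $b$. Put
\[
c(a,b)=\ell(a,b)+2^{|a|+1}\,\I\{a\text{ is a prefix of }b\}.
\]
The payoffs are nonnegative integers, so Tonelli's theorem excludes (E). Suppose that \eqref{eq:W} holds. The words $a_n$ are distinct, so we may assume that $a_n$ and $b_n$ converge letter by letter to infinite sequences $\xi$ and $\eta$. Then $c(a_n,b_m)\to\ell(\xi,\eta)\in[0,+\infty]$ as $n,m\to\infty$, a contradiction. This excludes (W).

Nevertheless, the game has no value. Extend $c(a,\cdot)$ to $\{0,1\}^{\mathbb N}$ by the same formula. Its mean under fair coin tossing is at least $2$. For every strategy $\mu$, the function $c(\mu,\cdot)$ is lower semi-continuous, and $\B$ is dense. Hence $c^\sharp(\mu)\ge2$. Given a strategy $\nu$ and $\varepsilon>0$, take a finite $F\subset\B$ with $\nu(F)\ge1-\varepsilon$. At least $2^n-|F|$ words of length $n$ are not prefixes of elements of $F$. The sum of $c(a,\nu)$ over these words is at most $2^n(1+2\varepsilon)$, because $\sum_{|a|=n}\ell(a,b)\le2^n$. Hence $c^\flat(\nu)\le1$.
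\end{example}

\begin{example}\label{ex:env}
This is a rescaled form of the textbook double series whose two iterated sums differ. Let $\A=\B=\{1,2,\ldots\}$ and
\[
c(a,b)=a-b+16^b\bigl(\I\{a=b\}-4\cdot\I\{a=b+1\}\bigr).
\]
Every column tends to $+\infty$, and every row tends to $-\infty$. Therefore Assumption~\ref{as:fkz} holds, and (W) and (H) are excluded. For $\mu(n)=\nu(n)=2^{-n}$,
\[
c(\mu,b)=2-b-8^b\le-7,\qquad c(a,\nu)=a-2+8^a-4\cdot8^{a-1}\I\{a\ge2\}\ge7.
\]
So the inequality $c^\flat(\nu)\le c^\sharp(\mu)$, which \cite[Section 2]{FKZ} leaves open for pairs with undefined expected payoff, can fail. Every sensible strategy loses at least $7$ against $\mu$ or $\nu$, and the game has no value.
\end{example}

A game may have a value although it contains a bad subgame, since neither player has to go there. Therefore, as in the bounded case, converse statements concern families of games. We give three of them.

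\begin{theorem}[Decision costs]\label{th:costs}
For a game with no hide-and-seek subgame, the following statements are equivalent:
\begin{itemize}
\item[\rm(i)] every subgame with costs is determined;
\item[\rm(ii)] every countable subgame with costs has a value;
\item[\rm(iii)] there is no larger number subgame and no two-envelope subgame.
\end{itemize}
\end{theorem}

A hide-and-seek subgame alone need not destroy the value. The payoff $\min\{a,b\}$ on the natural numbers satisfies \eqref{eq:H}, but all its subgames have pure solutions. Here the sizes of the large payoffs matter. The next theorem gives the exact condition when these sizes are not known. To \emph{raise the stakes} means to choose a sequence of distinct pairs $(a_n,b_n)$ with $|c(a_n,b_n)|\to\infty$ and to multiply the payoffs at these pairs by arbitrary factors $\theta_n\ge1$. Leaving the game unchanged also counts as raising the stakes. This operation preserves \eqref{eq:game}.

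\begin{theorem}[Raised stakes]\label{th:stakes}
For every game, the following statements are equivalent:
\begin{itemize}
\item[\rm(i)] however the stakes are raised, every subgame with costs of the resulting game is determined;
\item[\rm(ii)] there is no larger number subgame, no weak hide-and-seek subgame, and no escalation.
\end{itemize}
\end{theorem}

Condition (ii) involves only pure decisions and places no restriction on the rate of growth of the payoffs. In contrast, conditions (A1) and (B1) of \cite{FKZ} bound the payoff by one of its columns or rows. A bound of a similar kind becomes necessary if the mixed strategies may be constrained.

\begin{theorem}[Convex constraints]\label{th:convex}
For every game, the following statements are equivalent:
\begin{itemize}
\item[\rm(i)] $\inf_{\mu\in X}\sup_{\nu\in Y}c(\mu,\nu)=\sup_{\nu\in Y}\inf_{\mu\in X}c(\mu,\nu)$ for all nonempty convex sets $X\subset\Pf(\A)$ and $Y\subset\Pf(\B)$;
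\item[\rm(ii)] for every countable subgame $\{\A',\B',c\}$ there are finite sets $\A''\subset\A'$ and $\B''\subset\B'$ such that, with
\[
u(a)=1+\sum_{b\in\B''}|c(a,b)|,\qquad w(b)=1+\sum_{a\in\A''}|c(a,b)|,
\]
the payoff $c(a,b)/(u(a)w(b))$ on $\A'\times\B'$ is bounded and has no larger number subgame.
\end{itemize}
\end{theorem}

A game satisfying Assumption~\ref{as:fkz} may contain (W) or (H), so Theorem~\ref{th:main} does not subsume the results of \cite{FKZ}. In that class, however, these two patterns do no harm, and only escalations have to be excluded.

\begin{theorem}[Existence of a solution]\label{th:sol}
Let a game satisfy Assumption~\ref{as:fkz} and have no escalation.
\begin{itemize}
\item[\rm(a)] The game is determined.
\item[\rm(b)] Suppose also that $c$ is continuous and that the sets $\{(a,b)\in\A\times L:c(a,b)\le t\}$ and $\{(a,b)\in K\times\B:c(a,b)\ge t\}$ are compact for all $t\in\R$ and all compact $K\subset\A$, $L\subset\B$. Then the game has a solution in which both strategies have compact supports.
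\end{itemize}
\end{theorem}

The condition in (b) is the $\mathbb K$-inf-compactness and $\mathbb K$-sup-compactness used in \cite{OSCG,FKZ}. Unlike \cite[Theorem 3.9]{FKZ}, statement (b) assumes nothing about strategies that are not sensible. Example~\ref{ex:env} satisfies all its hypotheses except the absence of escalations.

\section{Polynomial Games and the Number Guessing Game}\label{sec:ex}

Polynomial games on compact intervals were solved by Dresher et al.~\cite{DKS}. The next proposition needs neither compactness nor coercivity, and it admits a bounded perturbation of infinite rank.

\begin{proposition}\label{prop:rank}
Let the payoff of a game be $c(a,b)=c_0(a,b)+\sum_{i=1}^rf_i(a)g_i(b)$, where $c_0$ is bounded and has no larger number subgame. Then all subgames with costs are determined. In particular, a polynomial satisfying \eqref{eq:game} on a product of arbitrary nonempty subsets of Euclidean spaces defines a determined game.
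\end{proposition}

In the \emph{number guessing game} of \cite[Section 4]{FKZ}, $\A=\B=[0,+\infty)$ and $c(a,b)=\varphi(a-b)$. According to \cite[Proposition 4.2]{FKZ}, it has a solution if $\varphi$ is continuous, $\varphi(\pm\infty)=\pm\infty$, and $\varphi$ differs from an increasing function by a bounded one. The last requirement is unnecessary.

\begin{proposition}\label{prop:guess}
Let $\varphi:\R\to\R$ be continuous and have limits $\varphi(-\infty)\in[-\infty,+\infty)$ and $\varphi(+\infty)\in(-\infty,+\infty]$.
\begin{itemize}
\item[\rm(a)] The number guessing game has a value if and only if $\varphi(-\infty)\le\varphi(+\infty)$.
\item[\rm(b)] If $\varphi(\pm\infty)=\pm\infty$, then it has a solution with compact supports.
\item[\rm(c)] Let $\varphi(\pm\infty)=\pm\infty$, let $\vartheta:[0,+\infty)\to\R$ be bounded and continuous, and let $\A,\B$ be arbitrary nonempty subsets of a real Hilbert space. Then the game with the payoff $\varphi(\|a\|-\|b\|)+\vartheta(\|a-b\|)$ is determined.
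\end{itemize}
\end{proposition}

In (c), the level sets need not be norm compact, and the payoff need not be weakly semi-continuous.

\section{Proofs}\label{sec:proofs}

Subsection~\ref{sub:1} establishes Theorem~\ref{th:main}. Subsection~\ref{sub:2} derives the three characterizations, Subsection~\ref{sub:3} deals with solutions, and Subsection~\ref{sub:4} with the applications.

\subsection{Proof of Theorem~\ref{th:main}}\label{sub:1}

The first two lemmas are one-sided forms of classical facts about iterated limits; cf.\ \cite{Gro,Ptak,Simons,Young}. We include their proofs for completeness. In both lemmas, $\A$ and $\B$ are countable, $d:\A\times\B\to[-M,M]$ has no larger number subgame, and $x_n$, $y_m$ are finitely supported nonnegative measures on $\A$, $\B$ with uniformly bounded total masses.

\begin{lemma}\label{lem:dl}
$\displaystyle\liminf_n\liminf_m d(x_n,y_m)\le\limsup_m\limsup_n d(x_n,y_m)$.
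\end{lemma}

\begin{proof}
Let $X$ be the closure of the set of rows $\xi_a=d(a,\cdot)$ in $[-M,M]^\B$, and let $Y$ be the closure of the set of columns $\eta_b=d(\cdot,b)$ in $[-M,M]^\A$. These are compact metrizable spaces. Fix metrics on them and define
\[
P(\xi,\eta)=\inf_j\,\sup\{\eta(a):\operatorname{dist}(\xi_a,\xi)<1/j\},\qquad
Q(\xi,\eta)=\sup_j\,\inf\{\xi(b):\operatorname{dist}(\eta_b,\eta)<1/j\}.
\]
Both functions are bounded and Borel on $X\times Y$. The function $P$ is upper semi-continuous in $\xi$, and $P(\xi_a,\eta)\ge\eta(a)$. The function $Q$ is lower semi-continuous in $\eta$, and $Q(\xi,\eta_b)\le\xi(b)$.

Suppose that $P(\xi,\eta)>\beta>\alpha>Q(\xi,\eta)$. Then there are $a_i$ and $b_j$ with $\xi_{a_i}\to\xi$, $\eta_{b_j}\to\eta$, and
\[
\lim_jd(a_i,b_j)=\eta(a_i)>\beta\quad\text{for each }i,\qquad
\lim_id(a_i,b_j)=\xi(b_j)<\alpha\quad\text{for each }j.
\]
Choosing sufficiently large indices $i_1,j_1,i_2,j_2,\ldots$ in turn, we obtain \eqref{eq:W}. Hence $P\le Q$.

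It suffices to prove the lemma for subsequences of $(x_n)$ and $(y_m)$. So we may assume that their images on $X$ and $Y$ converge weakly to measures $x$ and $y$. By Fatou's lemma and upper semi-continuity,
\[
\limsup_n\lim_m d(x_n,y_m)=\limsup_n\int_Y\sum_ax_n(a)\eta(a)\,y(d\eta)\le\int_Y\int_XP\,dx\,dy.
\]
Symmetrically, $\liminf_m\lim_nd(x_n,y_m)\ge\int_X\int_YQ\,dy\,dx$. Fubini's theorem completes the proof.
\end{proof}

\begin{lemma}\label{lem:mazur}
Let $d(x_n,b)\to\chi(b)$ for each $b\in\B$, and let $\varepsilon>0$. Then some finite convex combination $x$ of the $x_n$ satisfies $d(x,b)\le\chi(b)+\varepsilon$ for all $b\in\B$.
\end{lemma}

\begin{proof}
Otherwise the bounded game with the payoff $(n,b)\mapsto d(x_n,b)-\chi(b)$ has $v^\sharp\ge\varepsilon$. Lemma~\ref{lem:sep} gives $y_m\in\Pf(\B)$ with $d(x_n,y_m)>y_m(\chi)+\varepsilon/2$ for $n\le m$. We may assume that $y_m(\chi)$ converges. Since $\lim_nd(x_n,y_m)=y_m(\chi)$, this contradicts Lemma~\ref{lem:dl}.
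\end{proof}

\begin{lemma}\label{lem:dom}
Let a game have no hide-and-seek subgame, and let every column be bounded on a set $S\subset\A$. Then there are $M>0$ and a finite $F\subset S$ such that
\[
c(a,b)\le M\Bigl(1+\sum_{a'\in F}|c(a',b)|\Bigr)\qquad\text{for all }a\in S,\ b\in\B.
\]
Moreover, $c$ is bounded on every larger number subgame.
\end{lemma}

\begin{proof}
If there are no such $M$ and $F$, we can choose recursively $a_m\in S$ and $b_m\in\B$ with $c(a_m,b_m)>m(1+\sum_{n<m}|c(a_n,b_m)|)$. This gives \eqref{eq:H}. For the last statement, apply the first one and its symmetric version within the larger number subgame, whose rows and columns are bounded.
\end{proof}

\begin{lemma}\label{lem:costs}
If a subgame with costs has one of the properties {\rm(W), (H), (E)}, then the original game has the same property.
\end{lemma}

\begin{proof}
Let $c'=c+f-g$. If $c'$ satisfies \eqref{eq:W}, then \eqref{eq:game} shows that $f(a_n)$ and $g(b_n)$ are bounded. They converge along a subsequence, so $c$ has (W).

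If $c'$ satisfies \eqref{eq:H}, then $f(a_n)\le C$ for some $C$, and so $c(a_n,b_m)\ge c'(a_n,b_m)-C$. The rows of $c$ are bounded above. Hence $1+|c(a_n,b_m)|\le C_n(1+|c'(a_n,b_m)|)$ for some constants $C_n$, and $c$ satisfies \eqref{eq:H}. The transposed case is symmetric.

If $c'$ has (E), then the finiteness of $c'(\mu,b)$ and $c'(a,\nu)$ and \eqref{eq:game} imply that $\mu(f)$, $\nu(g)$, $c(\mu,b)$, and $c(a,\nu)$ are finite. Passing from $c'$ to $c$ subtracts $\mu(f)-\nu(g)$ from both sides of \eqref{eq:E}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Lemma~\ref{lem:costs}, it suffices to consider the game itself. Assume that it has neither (W) nor (H), and that $v^\flat<\alpha<\beta<v^\sharp$. We construct a two-envelope subgame.

\emph{Step 1: a countable subgame.} By Lemma~\ref{lem:sep}, choose finitely supported strategies $\mu_1,\nu_1,\mu_2,\nu_2,\ldots$ so that $c(\mu_n,\cdot)\le\alpha$ on the supports of $\nu_1,\ldots,\nu_{n-1}$ and $c(\cdot,\nu_n)\ge\beta$ on the supports of $\mu_1,\ldots,\mu_n$. Replace $\A$ and $\B$ with the unions of the respective supports. They are countable, and for all $a\in\A$ and $b\in\B$,
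\begin{equation}\label{eq:ev}
c(\mu_n,b)\le\alpha\quad\text{for all large }n,\qquad c(a,\nu_m)\ge\beta\quad\text{for all large }m.
\end{equation}
Only \eqref{eq:ev} is used below, so we may pass to subsequences freely.

\emph{Step 2: layers.} Enumerate $\A=\{a^1,a^2,\ldots\}$ and $\B=\{b^1,b^2,\ldots\}$. By \eqref{eq:game} and \eqref{eq:ev}, the numbers $C_j=1+\sup_n\mu_n(|c(\cdot,b^j)|)$ are finite. Put $\A_0=\emptyset$ and, for $k\ge1$,
\[
\A_k=\{a^1,\ldots,a^k\}\cup\{a\in\A:|c(a,b^j)|\le2^{k+j}C_j\text{ for all }j\}.
\]
These sets increase to $\A$, and every column is bounded on each of them. By Markov's inequality, $\mu_n(\A\setminus\A_k)\le2^{-k}$ for all $n$. Define the sets $\B_l$ symmetrically.

Lemma~\ref{lem:dom} gives positive functions $w_k$ on $\B$ such that
\begin{equation}\label{eq:wk}
c(a,b)\le w_k(b),\qquad a\in\A_k,\ b\in\B.
\end{equation}
Each $w_k$ is a linear combination of a constant and of the absolute values of finitely many rows. Hence it is bounded on every $\B_l$, and $\sup_m\nu_m(w_k)<\infty$. By \eqref{eq:wk} and its symmetric version, $c$ is bounded on every rectangle $\A_k\times\B_l$.

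Let $\mu_n^k$ be the restriction of $\mu_n$ to $\A_k\setminus\A_{k-1}$, and let $\nu_m^l$ be the restriction of $\nu_m$ to $\B_l\setminus\B_{l-1}$. By a diagonal argument we may assume that, for all $k,l,a,b$,
\[
\mu_n^k(\A)\to p_k,\quad c(\mu_n^k,b)\to\chi_k(b),\qquad
\nu_m^l(\B)\to q_l,\quad c(a,\nu_m^l)\to\psi_l(a),
\]
where the limits are finite. The bounds on the tails give $\sum_kp_k=\sum_lq_l=1$. Apply Fatou's lemma to the sum over $k$ of the nonnegative numbers $c(\mu_n^k,b)-\mu_n^k(\A)\inf_ac(a,b)$, and argue symmetrically for Player II. This yields
\begin{equation}\label{eq:fatou}
\sum_k\chi_k(b)\le\alpha,\qquad\sum_l\psi_l(a)\ge\beta,
\end{equation}
and the series converge absolutely.

\emph{Step 3: summability of the errors.} Put $h_k=w_k+(\chi_k)_-$. This function is bounded on every $\B_l$. So we may assume that the limits $e_k(l)=\lim_m\nu_m^l(h_k)$ exist for all $k$ and $l$. We claim that
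\begin{equation}\label{eq:sum}
\sum_le_k(l)<\infty\qquad\text{for each }k.
\end{equation}
Let $R_k=\sup_m\nu_m(w_k)+|\beta|$ and $d=\min\{c,0\}$. For $a\in\A_k$ we have $d(a,\cdot)\ge c(a,\cdot)-w_k$. Hence, by \eqref{eq:ev}, $d(a,\nu_m)\ge-R_k$ for all large $m$. Fix $L$, and let $\bar\nu_m$ be the restriction of $\nu_m$ to $\B_L$. Since $d\le0$, it follows that $\liminf_md(\mu_n^k,\bar\nu_m)\ge-R_k$ for every $n$. On the other hand, $d(\mu_n^k,b)\le\min\{c(\mu_n^k,b),0\}$, and so
\[
\limsup_nd(\mu_n^k,\bar\nu_m)\le-\bar\nu_m((\chi_k)_-)\qquad\text{for every }m.
\]
The function $d$ is bounded on $\A_k\times\B_L$, and a larger number subgame of $d$ would be one of $c$. Lemma~\ref{lem:dl} therefore gives $\liminf_m\bar\nu_m((\chi_k)_-)\le R_k$. Thus $\sum_{l\le L}e_k(l)=\lim_m\bar\nu_m(h_k)\le2R_k$ for all $L$, which proves \eqref{eq:sum}. We carry out the symmetric construction for the functions $\psi_l$ as well.

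\emph{Step 4: assembling the strategies.} Fix $\varepsilon\in(0,1)$. By \eqref{eq:sum}, choose $L_k\ge k$ with
\begin{equation}\label{eq:Lk}
\sum_{l>L_k}\bigl(e_k(l)+2^{-l}\bigr)\le\varepsilon2^{-k}.
\end{equation}
Choose $m_l$ so that, for all $m\ge m_l$,
\begin{equation}\label{eq:ml}
|\nu_m^l(\B)-q_l|\le\varepsilon2^{-l}\qquad\text{and}\qquad\nu_m^l(h_k)\le e_k(l)+2^{-l}\quad\text{for }k\le l.
\end{equation}
Choose $K_l$ and $n_k$ symmetrically to $L_k$ and $m_l$, respectively.

Lemma~\ref{lem:mazur}, applied on $\A_k\times\B_{L_k}$, gives a convex combination $x_k$ of the measures $\mu_n^k$, $n\ge n_k$, such that
\[
c(x_k,b)\le\chi_k(b)+\varepsilon2^{-k}\qquad\text{for }b\in\B_{L_k}.
\]
For the remaining $b$, \eqref{eq:wk} gives $c(x_k,b)\le w_k(b)\le\chi_k(b)+h_k(b)$. Symmetrically, let $y_l$ be a convex combination of the measures $\nu_m^l$, $m\ge m_l$, with $c(a,y_l)\ge\psi_l(a)-\varepsilon2^{-l}$ for $a\in\A_{K_l}$. The inequalities in \eqref{eq:ml} remain valid for $y_l$, and their symmetric versions for $x_k$.

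Put $x=\sum_kx_k$ and $y=\sum_ly_l$. Their total masses differ from $1$ by at most $\varepsilon$. By \eqref{eq:fatou},
\[
c(x,b)\le\alpha+\varepsilon+\gamma(b),\qquad\text{where }\gamma(b)=\sum_kh_k(b)\,\I\{b\notin\B_{L_k}\}.
\]
For each $b$ this sum has finitely many nonzero terms, so $c(x,b)$ is finite. By \eqref{eq:Lk} and \eqref{eq:ml},
\[
y(\gamma)=\sum_k\sum_{l>L_k}y_l(h_k)\le\varepsilon.
\]
Symmetrically, $c(a,y)$ is finite for each $a$. Both iterated integrals are thus well-defined, and
\[
\int c(x,b)\,y(db)\le(\alpha+\varepsilon)y(\B)+\varepsilon,\qquad
\int c(a,y)\,x(da)\ge(\beta-\varepsilon)x(\A)-\varepsilon.
\]
For small $\varepsilon$ the first bound is less than the second. Then $x/x(\A)$ and $y/y(\B)$ satisfy \eqref{eq:E}.
\end{proof}

\subsection{Proofs of Theorems~\ref{th:costs}, \ref{th:stakes}, and \ref{th:convex}}\label{sub:2}

\begin{proof}[Proof of Theorem~\ref{th:costs}]
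Theorem~\ref{th:main} gives (iii)$\Rightarrow$(i), and (i)$\Rightarrow$(ii) was noted in Section~\ref{sec:def}. It remains to show that each of (W) and (E) contradicts (ii).

A larger number subgame is bounded by Lemma~\ref{lem:dom}. Letting the index of the opponent's decision tend to infinity, we see that $c^\sharp(\mu)\ge\beta$ and $c^\flat(\nu)\le\alpha$ for all strategies in this subgame. So it has no value.

Let $\mu,\nu$ satisfy (E), and let $t$ lie strictly between the two sides of \eqref{eq:E}. By monotone convergence, there are real $r$ and $s$ with
\[
\int\max\{c(\mu,b),s\}\,\nu(db)<t<\int\min\{c(a,\nu),r\}\,\mu(da).
\]
Define the costs $f(a)=(r-c(a,\nu))_+$ on $\A'$ and $g(b)=(c(\mu,b)-s)_+$ on $\B'$. Then $\mu(f)<r-t$ and $\nu(g)<t-s$. Hence $c'=c+f-g$ satisfies
\[
c'(\mu,b)\le s+\mu(f)<r-\nu(g)\le c'(a,\nu),\qquad a\in\A',\ b\in\B'.
\]
By the Fubini--Tonelli theorem, a sensible strategy of Player I pays at least $r-\nu(g)$ against $\nu$, and a sensible strategy of Player II receives at most $s+\mu(f)$ against $\mu$. So this subgame with costs has no value.
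\end{proof}

From now on, $Z$ is the disjoint union of $\A$ and $\B$, and $G(z,z')$ is the gain of the decision $z$ against the decision $z'$. That is,
\[
G(b,a)=c(a,b),\qquad G(a,b)=-c(a,b),
\]
and $G=0$ on $\A\times\A$ and $\B\times\B$. Decisions of different players are called \emph{opposite}. Up to its first term, an escalation is a sequence in $Z$ with $G(z_{n+1},z_n)\to+\infty$.

The next proof adapts the standard way of turning a flow into a random path; see Lyons and Peres~\cite[Chapter 3]{LP}.

\begin{lemma}\label{lem:chain}
Let $\mu,\nu$ be probability measures on measurable spaces $\A,\B$, and let $c$ be jointly measurable. If all $c(\mu,b)$ and $c(a,\nu)$ are finite and \eqref{eq:E} holds, then the game has an escalation.
\end{lemma}

\begin{proof}
Let $\pi=\mu+\nu$ and $r(z)=\int G(z',z)\pi(dz')$. Then $r(a)=c(a,\nu)$ and $r(b)=-c(\mu,b)$, so \eqref{eq:E} means that $\pi(r_-)<\pi(r_+)$. Since $G$ is antisymmetric,
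\[
T(z):=\int G_+(z',z)\,\pi(dz')+r_-(z)=\int G_+(z,z')\,\pi(dz')+r_+(z)<\infty.
\]
Consider the Markov chain with the substochastic kernel
\[
P(z,dz')=G_+(z',z)\,\pi(dz')/T(z).
\]
It is killed at $z$ with probability $r_-(z)/T(z)$. If $T(z)=0$, we kill it at $z$ with probability one. Start the chain with a finite measure $\sigma\le r_+\pi$ such that $\sigma(Z)>\pi(r_-)$.

The second formula for $T$ gives $\sigma+(T\pi)P\le T\pi$. By induction, $\sum_{n\ge0}\sigma P^n\le T\pi$. Hence the total killed mass is at most $\pi(r_-)$, and the infinite paths have positive mass. The same bound shows that the sum of $1/G(z_{n+1},z_n)$ over the steps of a path has integral at most $\pi(Z)^2=4$. So there is an infinite path with $G(z_{n+1},z_n)>0$ and $\sum_n1/G(z_{n+1},z_n)<\infty$. It is an escalation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:stakes}]
``(ii)$\Rightarrow$(i)'': Let $c'$ be obtained from $c$ by raising the stakes. For each $M$, only finitely many payoffs with $|c|\le M$ have changed, and no sign has changed. Therefore, if $c'$ tends to $+\infty$ or to $-\infty$ along a sequence of pairs, so does $c$. In addition, $\min\{c',0\}\le c\le\max\{c',0\}$. It follows that $c'$ has no weak hide-and-seek subgame and no escalation. Hence $c'$ does not have (H) and, by Lemma~\ref{lem:chain}, does not have (E).

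By Lemma~\ref{lem:dom}, a larger number subgame of $c'$ would be bounded and would thus contain finitely many changed payoffs. A tail of it would be a larger number subgame of $c$. So $c'$ does not have (W), and Theorem~\ref{th:main} applies.

``(i)$\Rightarrow$(ii)'': A larger number subgame has $v^\flat\le\alpha<\beta\le v^\sharp$, which contradicts (i).

Suppose that there is a weak hide-and-seek subgame. By symmetry, assume that $c(a_n,b_n)\to+\infty$ and that the columns of the subgame are bounded. Each decision occurs in these sequences finitely many times. So we may assume that the decisions are distinct and that $c(a_n,b_n)>0$. Put $g(b_m)=\sup_nc_+(a_n,b_m)$. Choose a probability measure $\nu$ with positive weights $\nu(b_m)$ that decrease so fast that every row of $c-g$ in the subgame is integrable. Raise each payoff $c(a_n,b_n)$ until the resulting payoff $c'$, which includes the cost $g$, satisfies $c'(a_n,\nu)\ge1$. Then $v^\sharp\ge1$ in this subgame with costs. But $c'(a_n,b_m)\le0$ for $n\ne m$, so $v^\flat\le0$.

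Finally, let $(z_n)$ be an escalation. By \eqref{eq:game}, each decision occurs in it finitely many times. After erasing loops and an initial segment, we may assume that the $z_n$ are distinct and that $G(z_{n+1},z_n)>0$. Choose positive weights $\pi(z_m)$ that sum to one for each player and satisfy $\sum_m\pi(z_m)|G(z_m,z_n)|<\infty$ for all $n$. For $n=1,2,\ldots$ in turn, raise the stake on the pair $z_n,z_{n+1}$ until $\sum_m\pi(z_m)G(z_m,z_n)\ge1$. Later changes do not affect this sum. In the resulting subgame each player can gain at least $1$ against every pure decision. Hence $v^\flat\le-1<1\le v^\sharp$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:convex}]
Statement (i) fails if and only if the game $\{\Pf(\A),\Pf(\B),c\}$ has a larger number subgame $(\mu_n),(\nu_n)$. Indeed, given such sequences, let $X$ and $Y$ be their convex hulls. Conversely, if the equality in (i) fails for $X$ and $Y$, apply Lemma~\ref{lem:sep} to the game $\{X,Y,c\}$ for the two players in turn and use convexity.

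``(ii)$\Rightarrow$(i)'': Suppose that such sequences exist, and apply (ii) to the unions $\A',\B'$ of their supports. Let $b$ belong to the support of $\nu_m$. The inequality $c(\mu_n,\nu_m)\le\alpha$ for $n>m$ and \eqref{eq:game} imply that $\sup_n\mu_n(|c(\cdot,b)|)<\infty$. Hence the measures $u\mu_n$ have bounded masses, and so do the measures $w\nu_m$. For $d=c/(uw)$ we have $d(u\mu_n,w\nu_m)=c(\mu_n,\nu_m)$. This contradicts Lemma~\ref{lem:dl}.

``(i)$\Rightarrow$(ii)'': Let (ii) fail for $\A',\B'$, and fix $a_0\in\A'$ and $b_0\in\B'$. There are two cases.

Suppose first that $d=c/(uw)$ is bounded for some $\A'',\B''$. Then $d$ has a larger number subgame $(a_n),(b_n)$. Put $s_n=1/u(a_n)$, $t_n=1/w(b_n)$, and
\begin{equation}\label{eq:mix}
\mu_n=(1-s_n)\delta_{a_0}+s_n\delta_{a_n},\qquad\nu_m=(1-t_m)\delta_{b_0}+t_m\delta_{b_m}.
\end{equation}
The sequences $s_n$, $t_n$, $s_nc(a_n,b_0)$, and $t_nc(a_0,b_n)$ are bounded, and we may assume that they converge. Then $c(\mu_n,\nu_m)-d(a_n,b_m)$ has a finite limit as $n,m\to\infty$. So (i) fails.

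Suppose now that $c/(uw)$ is unbounded for all $\A'',\B''$. Choose $a_n,b_n$ recursively so that $|c(a_n,b_n)|\ge4^nu_nw_n$, where
\[
u_n=1+\sum_{0\le j<n}|c(a_n,b_j)|,\qquad w_n=1+\sum_{0\le j<n}|c(a_j,b_n)|.
\]
Passing to a subsequence and using symmetry, assume that $c(a_n,b_n)>0$ for all $n\ge1$. Put $s_n=2^{-n}/u_n$ and $t_n=1/(s_nc(a_n,b_n))\le2^{-n}/w_n$. Define $\mu_n$ as in \eqref{eq:mix}, and let
\[
\nu_m=\Bigl(1-\sum_{j=1}^mt_j\Bigr)\delta_{b_0}+\sum_{j=1}^mt_j\delta_{b_j}.
\]
The numbers $c(a_0,\nu_m)$ converge, since $t_j|c(a_0,b_j)|\le2^{-j}$. In the sum $s_nc(a_n,\nu_m)$, the term with $j=n$ equals $1$ and is present exactly when $n\le m$. The terms with $j<n$ contribute at most $2^{-n}$ in absolute value, and so do the terms with $j>n$. Thus $c(\mu_n,\nu_m)-\I\{n\le m\}$ has a finite limit as $n,m\to\infty$, and (i) fails again.
\end{proof}

\subsection{Proof of Theorem~\ref{th:sol}}\label{sub:3}

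\begin{proof}
(a) If $v^\flat<v^\sharp$, then the measures from Theorem~\ref{th:lop} satisfy the hypotheses of Lemma~\ref{lem:chain}. So there is an escalation, contrary to the assumption.

(b) The hypothesis implies the following property:
\begin{itemize}
\item[($*$)] for every compact $K\subset Z$ and $t\in\R$, the set of all $z$ such that $G(z,z')\ge t$ for some opposite $z'\in K$ is compact.
\end{itemize}
Take $C\ge1$ with $c(\cdot,b_0)\ge-C$ and $c(a_0,\cdot)\le C$. For $N\ge C$, let $\A_N=\{a:c(a,b_0)\le N\}$ and $\B_N=\{b:c(a_0,b)\ge-N\}$. These compact sets contain $a_0$ and $b_0$, respectively, and their interiors cover $Z$. In particular, $Z$ is locally compact. The continuous game on $\A_N\times\B_N$ has a solution $(\mu_N,\nu_N)$ by the minimax theorem for compact sets \cite[Theorem I.2.4]{MSZ}, and its value satisfies $|v_N|\le C$. By Markov's inequality, each of $\mu_N$ and $\nu_N$ gives mass at least $1/2$ to the compact set $Z_0=\A_{3C}\cup\B_{3C}$. We show that all these strategies are supported in one compact set.

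Let $F(z)$ be the minimum of $G(z',z)$ over the opposite $z'\in Z_0$. The function $F$ is continuous, and the sets $\{F\le t\}$ are compact by ($*$). Put $Z_1=Z_0\cup\{F\le4C\}$. A \emph{chain} is a finite sequence $z_0,\ldots,z_n$, $n\ge0$, that starts in $Z_1$, alternates between the players, and satisfies $G(z_i,z_{i-1})\ge F_+(z_i)/4$ for $1\le i\le n$. Let $R$ be the set of the endpoints of all chains. By ($*$) and continuity, the endpoints of the chains of a given length form a compact set. So $R$ is Borel.

\emph{Step 1: $R$ is relatively compact.} By ($*$) and uniform continuity on compact sets, each point has a relatively compact open neighborhood $U$, contained in $\A$ or in $\B$, such that
\begin{equation}\label{eq:osc}
G(z,z')\ge G(z,z'')-1\quad\text{whenever }z',z''\in U,\ z\text{ is opposite to them, and }G(z,z'')\ge0.
\end{equation}
Choose a locally finite open cover $\mathcal U$ of $Z$ by sets with these properties.

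Suppose that there are chains $\gamma^1,\gamma^2,\ldots$ whose endpoints leave every compact set. We construct points $z_j$, sets $U_j\in\mathcal U$ containing $z_j$, and, along nested subsequences of indices $i$, positions $t_j^i$ with two properties: $\gamma^i(t_j^i)\to z_j$, and $\gamma^i$ avoids $U_0\cup\cdots\cup U_{j-1}$ from the position $t_j^i$ on. We start with $t_0^i=0$, using the compactness of $Z_1$.

Given $z_j$, take any $U_j\in\mathcal U$ containing it. For large $i$, the chain $\gamma^i$ is in $U_j$ at the position $t_j^i$ and ends outside $U_j$. Let $t_{j+1}^i$ be the position that follows its last visit to $U_j$. By ($*$), the points $\gamma^i(t_{j+1}^i)$ lie in a compact set. Along a subsequence they converge to a point $z_{j+1}$, which lies outside the open set $U_0\cup\cdots\cup U_j$. By \eqref{eq:osc} and continuity,
\[
G(z_{j+1},z_j)\ge F_+(z_{j+1})/4-1.
\]
The sets $U_j$ are distinct, and a compact set meets only finitely many members of $\mathcal U$. Hence $(z_j)$ leaves every compact set, and $F(z_j)\to+\infty$. Thus $(z_j)$ is an escalation, which is impossible.

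\emph{Step 2: $\mu_N$ and $\nu_N$ are concentrated on $R$.} Let $\pi=\mu_N+\nu_N$ and $S=Z\setminus R$. Let $G_N$ be the gain function of the payoff $c-v_N$. It is bounded on the support of $\pi\times\pi$. By optimality, $\int G_N(z,z')\pi(dz')=0$ for $\pi$-almost all $z$. The integral of $G_N$ over $S\times S$ vanishes by antisymmetry. Therefore
\begin{equation}\label{eq:flux}
\int_S\int_RG_N(z,z')\,\pi(dz')\,\pi(dz)=0.
\end{equation}
Let $z\in S$. Then $F(z)>4C$. For opposite $z'$, we have $G(z,z')\le-F(z)$ if $z'\in Z_0$, and $G(z,z')<F(z)/4$ if $z'\in R$. The opponent's strategy gives mass at least $1/2$ to $Z_0\subset R$. So the inner integral in \eqref{eq:flux} is at most $-F(z)/2+F(z)/8+C<0$. Hence $\pi(S)=0$.

By Steps 1 and 2, along some sequence $N\to\infty$ we have $v_N\to v$, and $\mu_N,\nu_N$ converge weakly to strategies $\mu,\nu$ with compact supports. By continuity, $c(\mu,b)\le v\le c(a,\nu)$ for all $a$ and $b$. The hypothesis of (b) shows that $c$ is bounded above on $K\times\B$ and bounded below on $\A\times L$ for compact $K$ and $L$. So $\mu$ and $\nu$ are sensible, and they form a solution.
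\end{proof}

\subsection{Proofs of Propositions~\ref{prop:rank} and \ref{prop:guess}}\label{sub:4}

\begin{proof}[Proof of Proposition~\ref{prop:rank}]
Let $c_1=c-c_0$. In any subgame, a nonsingular square submatrix of $c_1$ of maximal size gives a representation
\begin{equation}\label{eq:rank}
c_1(a,b)=\sum_{i,j}\lambda_{ij}\,c_1(a,b^j)\,c_1(a^i,b)
\end{equation}
on this subgame, with finitely many of its decisions $a^i,b^j$.

In a subgame satisfying \eqref{eq:H}, the columns are bounded. Then \eqref{eq:rank} gives $|c(a,b)|\le M(1+\sum_i|c(a^i,b)|)$ for some $M$, which contradicts \eqref{eq:H}. The transposed case is symmetric. In a two-envelope subgame, \eqref{eq:rank} shows that $c$ is $\mu\times\nu$-integrable, and so \eqref{eq:E} contradicts Fubini's theorem. In a larger number subgame, the sequences $c_1(a_n,b^j)$ and $c_1(a^i,b_n)$ are bounded and may be assumed to converge. Then $c_1(a_n,b_m)$ has a finite limit as $n,m\to\infty$, and $c_0$ has (W), contrary to the assumption. So Theorem~\ref{th:main} applies.
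\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:guess}]
The function $\varphi$ is bounded above on every left half-line and bounded below on every right half-line. Along an escalation we would have $a_n-b_n\to+\infty$ and $a_{n+1}-b_n\to-\infty$. Then $a_{n+1}-a_n\to-\infty$, which is impossible for nonnegative numbers. If $c(a_n,b_n)\to+\infty$, then $a_n\to+\infty$ and $\varphi(+\infty)=+\infty$, so the columns are unbounded along $(a_n)$. The transposed game is the number guessing game for the function $s\mapsto-\varphi(-s)$. Thus there is no escalation and no weak hide-and-seek subgame.

(a) Let $\varphi(-\infty)\le\varphi(+\infty)$, and suppose that \eqref{eq:W} holds. We may assume that $(a_n)$ and $(b_n)$ converge in $[0,+\infty]$. If one of the limits is finite, then $c(a_n,b_m)$ has a limit as $n,m\to\infty$. If both are infinite, then $\beta\le\varphi(-\infty)\le\varphi(+\infty)\le\alpha$. Both cases are impossible, so the game is determined by Theorem~\ref{th:stakes}.

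If $\varphi(+\infty)<\varphi(-\infty)$, then $\varphi$ is bounded. Bounded convergence gives $c^\flat(\nu)\le\varphi(+\infty)<\varphi(-\infty)\le c^\sharp(\mu)$ for all strategies, and there is no value.

(b) The sets in Theorem~\ref{th:sol}(b) are closed and bounded, so that theorem applies.

(c) The function $\vartheta$ is bounded. Hence \eqref{eq:game} holds, and the first paragraph of the proof, applied to the norms, excludes escalations and weak hide-and-seek subgames. Suppose that \eqref{eq:W} holds. The rows and columns of this subgame are bounded, so $(a_n)$ and $(b_n)$ are bounded in norm. We may assume that they converge weakly and that their norms converge. Then the two iterated limits of $\langle a_n,b_m\rangle$ coincide. So do the two iterated limits of $c(a_n,b_m)$, which contradicts \eqref{eq:W}. Theorem~\ref{th:stakes} completes the proof.
\end{proof}

\begin{thebibliography}{99}

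\bibitem{AFPSS} G. Ashkenazi-Golan, J. Flesch, A. Predtetchinski, E. Solan, and O. N. Solan, Determinacy for Blackwell games with unbounded payoff functions, arXiv:2612.26434, 2026.

\bibitem{DKS} M. Dresher, S. Karlin, and L. S. Shapley, Polynomial games, in \emph{Contributions to the Theory of Games I}, Princeton University Press, 1950, 161--180.

\bibitem{OSCG} E. A. Feinberg, P. O. Kasyanov, and M. Z. Zgurovsky, Continuity of equilibria for two-person zero-sum games with noncompact action sets and unbounded payoffs, arXiv:1609.03990, 2016.

\bibitem{FKZ} E. A. Feinberg, P. O. Kasyanov, and M. Z. Zgurovsky, Solutions for zero-sum two-player games with noncompact decision sets and unbounded payoffs, arXiv preprint, 2017.

\bibitem{Gro} A. Grothendieck, Crit\`eres de compacit\'e dans les espaces fonctionnels g\'en\'eraux, \emph{Amer. J. Math.} 74 (1952), 168--186.

\bibitem{HLM} S. Hanneke, R. Livni, and S. Moran, Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games, arXiv:2102.01646, 2021.

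\bibitem{Holzman} R. Holzman, The minimax property in infinite two-person win-lose games, \emph{Math. Oper. Res.} 50 (2025), 2287--2300; arXiv:2310.19314.

\bibitem{Kindler} J. Kindler, Some consequences of a double limit condition, in \emph{Game Theory and Mathematical Economics}, North-Holland, 1981, 73--82.

\bibitem{LP} R. Lyons and Y. Peres, \emph{Probability on Trees and Networks}, Cambridge University Press, 2016.

\bibitem{MSZ} J.-F. Mertens, S. Sorin, and S. Zamir, \emph{Repeated Games}, Cambridge University Press, 2015.

\bibitem{Nalebuff} B. Nalebuff, The other person's envelope is always greener, \emph{J. Econ. Perspect.} 3 (1989), 171--181.

\bibitem{Ptak} V. Pt\'ak, An extension theorem for separately continuous functions and its application to functional analysis, \emph{Czechoslovak Math. J.} 14 (1964), 562--581.

\bibitem{Simons} S. Simons, Maximinimax, minimax, and antiminimax theorems and a result of R. C. James, \emph{Pacific J. Math.} 40 (1972), 709--718.

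\bibitem{Wald} A. Wald, Generalization of a theorem by v. Neumann concerning zero sum two person games, \emph{Ann. of Math.} 46 (1945), 281--286.

\bibitem{Young} N. J. Young, Admixtures of two-person games, \emph{Proc. London Math. Soc.} (3) 25 (1972), 736--750.

\end{thebibliography}
\end{document}
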